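\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LA}{\mathcal{L}_{\mathcal{A}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LimAvg}{\textsc{LimAvg}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\ipara}[1]{\smallskip\noindent\emph{#1.}}

\title{Limit-average automata over Markov chains:\\ a short proof of the approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-deterministic limit-average automaton that reads a word generated by a finite Markov chain defines a random variable. Michaliszyn and Otop proved that its expected value and its distribution can be approximated within $\epsilon$ in time exponential in the size of the automaton, and polynomial in the size of the chain and in $1/\epsilon$.

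We give a short proof that treats all automata and all chains at once. We cut the random word into independent pieces that induce the same idempotent relation on states. A law of large numbers then shows that one long prefix nearly determines the value, and repeated squaring evaluates that prefix. A separate refinement makes the degree of the polynomial independent of the automaton.
\end{abstract}

\section{Introduction}

A limit-average automaton, or \LimAvg-automaton, assigns to an infinite word the infimum of the long-run average weights of its runs~\cite{CDH}. Such automata specify quantities like the mean consumption of a resource. When the word comes from a Markov chain, one asks for the expected value of this quantity and for its distribution.

\ipara{The role of non-determinism}
For a deterministic automaton, both questions are answered on its product with the chain~\cite{CHO}. For a non-deterministic one, the best transition may depend on letters arbitrarily far ahead. Michaliszyn and Otop~\cite{MO} showed that the expected value can then be transcendental and cannot be computed exactly. Their main theorem says that both questions can nevertheless be answered approximately.

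\ipara{The known proof}
The proof in~\cite[Sections~6 and~7]{MO}, the only one we know of, begins with \emph{recurrent} automata and the uniform measure. It introduces runs that may jump between states, synchronises true runs with them using saturating words, and evaluates them in a weighted Markov chain on sets of states. It is then adapted to other measures. Finally, a general automaton is split into components, which are classified as permanent or transitory for each bottom component of a product chain.

\paragraph*{Our contributions}
We prove the theorem (Theorem~\ref{th:main}) without these notions and reductions. There are three steps.
\begin{itemize}
\item After a finite prefix, and conditionally on how it begins, a random path splits into independent, identically distributed pieces that all induce one idempotent relation on states (Lemma~\ref{l:factor}).
\item Consequently, with high probability, the value of the word is close to the least average weight of a run on its first $N$ letters, for an explicit $N$ (Lemma~\ref{l:prefix}).
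\item The distribution of this average is approximated in $\log N$ rounds of squaring and rounding (Lemma~\ref{l:square}).
\end{itemize}
The factorisation is used only in the analysis. The algorithm computes no components and solves no linear equations.

Here, as in~\cite{MO}, the algorithm tabulates matrices over a grid, so the degree of the polynomial depends on the number of states of the automaton. Section~\ref{s:degree}, on which nothing else depends, replaces one step to obtain an absolute degree (Theorem~\ref{th:degree}).

\paragraph*{Related work}
Two ideas come from~\cite{MO}: the cost of repairing a run near the ends of a long block is negligible, and long blocks can be evaluated by doubling their length while rounding the weights. In particular, Lemma~\ref{l:square} is a version of the procedure in~\cite[Section~6.3]{MO}. The simplification lies in showing that this procedure can be applied directly to the given input.

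\ipara{Random max-plus products}
Almost sure limits of normalised optimal path weights go back to Cohen~\cite{Cohen}. Baccelli~\cite{Baccelli} described them through strongly connected components when the positions of the finite matrix entries are fixed. Merlet~\cite{Merlet} removed that restriction, using among other tools the semigroup of patterns of finite entries. Our factorisation can be read as a reduction to the case of fixed positions. We need an explicit rate of convergence, and we do not use these theorems.

\ipara{Factorisations and regeneration}
Cutting an infinite word into pieces of one idempotent type is B\"uchi's Ramsey argument~\cite{Buchi}. To make the pieces independent, we use the familiar recurrence of a random walk in the minimal ideal of a finite semigroup~\cite{HM}. Cutting at occurrences of a special word also appears in work on the Viterbi process~\cite{LK,LS}. The words used there force the optimal path through a given state, whereas ours do not depend on the weights.

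\section{Preliminaries}

\para{Weighted automata}
A \emph{\LimAvg-automaton} $\A=(\Sigma,Q,Q_0,\delta,C)$ has a finite alphabet $\Sigma$, a set $Q$ of $n$ states, initial states $Q_0\subseteq Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and weights $C\colon\delta\to\mathbb{Q}$. We let runs start anywhere, and call a run \emph{initial} if it starts in $Q_0$. The \emph{cost} of a finite run is the sum of its weights, and $C_t(\pi)$ is the cost of the first $t$ transitions of $\pi$. For $w\in\Sigma^\omega$ let
\begin{align*}
\LA(w)&=\inf\{\limsup\nolimits_{t\to\infty} C_t(\pi)/t \mid \pi \text{ is an initial run on } w\},\\
V_t(w)&=\min\{C_t(\pi)/t \mid \pi \text{ is an initial run on the first $t$ letters of } w\}.
\end{align*}
Each of these is $\infty$ if there is no such run.

\subsection{Probabilistic semantics}

A \emph{Markov chain} $\M=(\Sigma,S,s_0,E)$ has a finite set of states $S$ and starts in $s_0$. From a state $s$ it emits $a$ and moves to $s'$ with rational probability $E(s,a,s')$. An \emph{edge} is a triple $(s,a,s')$ of positive probability, and a \emph{path} is a sequence of consecutive edges. A run on a path means a run on the word it emits. In this way $\LA$ and $V_t$ become functions of the random infinite path from $s_0$.

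The sizes $|\A|$ and $|\M|$ refer to binary encodings, so each edge has probability at least $2^{-|\M|}$. Logarithms are binary, and exponential in $|\A|$ means $2^{|\A|^{O(1)}}$. We use the following standard form of the law of large numbers.

\begin{fact}[H\'ajek--R\'enyi inequality~\cite{HR}]\label{f:HR}
Let $\xi_1,\xi_2,\dots$ be independent with mean zero and finite variances, and let $0<b_1\le b_2\le\cdots$. Then
$\PP(\exists j\colon |\xi_1+\dots+\xi_j|>b_j)\le\sum_{j}\operatorname{Var}(\xi_j)/b_j^2$.
\end{fact}

\subsection{Computational questions}

Let $\EE_\M(\A)=\EE(\LA)$ and $\DD_{\M,\A}(\lambda)=\PP(\LA\le\lambda)$. Following~\cite{MO}, an \emph{$\epsilon$-approximation}
\begin{itemize}
\item of $\EE_\M(\A)$ is a rational within $\epsilon$ of it, or the answer $\infty$ if it is infinite;
\item of $\DD_{\M,\A}(\lambda)$ is a rational in $[\DD_{\M,\A}(\lambda-\epsilon)-\epsilon,\ \DD_{\M,\A}(\lambda+\epsilon)+\epsilon]$.
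\end{itemize}
We may assume that $1/\epsilon$ is an integer greater than $1$. Time bounds omit the polynomial cost of arithmetic on $\lambda$.

\section{Basic properties}\label{s:basic}

\begin{lemma}\label{l:borel}
The function $\LA$ is Borel measurable.
\end{lemma}
\begin{proof}
We have $\LA(w)<x$ if and only if, for some rational $y<x$ and some integer $b$, an initial run $\pi$ on $w$ satisfies $C_t(\pi)\le yt+b$ for all $t$. For fixed $y$ and $b$, K\"onig's lemma shows that $w$ has such a run exactly when each of its prefixes does. So $\{w\mid\LA(w)<x\}$ is a countable union of closed sets.
\end{proof}

\para{Normalisation}
Let $W\le 2^{|\A|}$ be the least positive integer bounding the absolute values of the weights. Apply the map $c\mapsto(c+W)/(2W)$ to the weights and to $\lambda$, and divide $\epsilon$ by $2W$. Answers for the new instance give answers for the old one. In all lemmas below, \emph{the weights lie in $[0,1]$}.

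\para{Close distributions}
Consider random variables $U,U'$ with values in $[0,1]\cup\{\infty\}$ and distribution functions $F,G$. We call them \emph{$\epsilon$-close} if, as in the L\'evy metric,
\[
F(x-\epsilon)-\epsilon\le G(x)\le F(x+\epsilon)+\epsilon\qquad\text{for all real }x.
\]
This relation is symmetric, and errors add up along a sequence of close variables. It holds whenever $\PP(|U-U'|>\epsilon)\le\epsilon$, where $|\infty-\infty|=0$.

\section{Approximating \LimAvg-automata by finite prefixes}

\para{Key ideas}
Cheap runs on consecutive parts of a word need not fit together. Suppose, however, that the word consists of pieces that all induce the same idempotent relation. If a run goes from $q$ back to $q$ over many pieces, then each state it visits at a cut can be reached from $q$, and can return to $q$, within any single piece. Hence we lose little by forcing this run through $q$ after every $K$ pieces, for a large $K$. The cheapest such run has a cost that is a sum of independent variables.

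\subsection{Factorising a random path}

The \emph{type} of a non-empty finite path $u$ from $s$ to $s'$ is $\tau(u)=(s,B,s')$, where $B$ is the set of pairs $(q,q')$ such that $\A$ has a run from $q$ to $q'$ on $u$. The types of $u$ and $v$ determine the type of $uv$. Put
\[
H=|S|^2\,2^{n^2},\qquad T=3H\cdot 2^{2H|\M|}.
\]
The \emph{type graph} has an arc from $\tau(u)$ to $\tau(uf)$ for each path $u$ and each edge $f$ that can follow it. It has at most $H$ vertices, and every walk from $\tau(u)$ is realised by an extension of $u$. In particular, each type is the type of a path of length at most $H$.

\begin{lemma}\label{l:factor}
Almost surely, the random path can be cut into non-empty finite pieces $x_0x_1x_2\dots$ in such a way that:
\begin{enumerate}
\item $x_1,x_2,\dots$ have a common type $e$, with $\tau(x_1x_2)=e$ and $\tau(x_0x_1)=\tau(x_0)$;
\item $\EE|x_0|\le 2T$, and given any value of $(x_0,e)$, the pieces $x_1,x_2,\dots$ are independent and identically distributed (i.i.d.) with $\EE(|x_1|^2)\le T^2$.
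\end{enumerate}
\end{lemma}
\begin{proof}
Consider the cycles $z$ of $\M$ such that $\tau(zz)=\tau(z)$ and $\tau(z)$ lies in a bottom strongly connected component (BSCC) of the type graph. For each type of such a cycle, fix one path of that type with length at most $H$, and call it a \emph{marker}.

A marker starts at every state $s$ in a BSCC of $\M$. Indeed, extend a path from $s$ until its type is in a BSCC of the type graph, and then return to $s$. The types of all powers of this cycle stay in that BSCC. One of them is idempotent, since every element of a finite semigroup has an idempotent power.

Read the random path in phases. Phase $0$ stops as soon as the path ends with a marker $z$ (the shortest one, if there are several). Each later phase stops as soon as the part read in that phase has the form $uz$ with $\tau(zu)=\tau(z)$. This writes the path as $(u_0z)(u_1z)(u_2z)\dots$.

At any moment, some continuation of at most $2H$ edges completes the current phase. In phase $0$, go to a BSCC of $\M$ and follow a marker. In a later phase, after reading $u$, the type $\tau(zu)$ is in the BSCC of $\tau(z)$. So $\tau(zuu')=\tau(z)$ for some $u'$ with $|u'|<H$, and we follow $u'z$. These continuations have probability at least $p=2^{-2H|\M|}$. The length of a phase is therefore stochastically dominated by $2H$ times a geometric variable of parameter $p$. Its second moment is at most $8H^2/p^2\le T^2$.

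Let $e=\tau(z)$, $x_0=u_0zu_1$, and $x_i=zu_{i+1}$ for $i\ge1$. Item~1 follows from $\tau(zu_i)=e=\tau(zz)$ for $i\geq 1$. The pair $(x_0,e)$ carries the same information as the path $x_0z$ read in phases $0$ and $1$, whose expected length is at most $2T$. All subsequent phases start in the last state of $z$ and obey the same stopping rule, so they are i.i.d.\ by the strong Markov property. As $|x_i|=|u_{i+1}z|$, item~2 follows.
\end{proof}

\subsection{A long prefix nearly determines the value}

\begin{lemma}\label{l:prefix}
Let $0<\epsilon<1$, $K=\lceil 13n/\epsilon\rceil$ and $N\ge 50K^5T^2$. With probability at least $1-\epsilon$, we have $|V_t-\LA|\le\epsilon$ for all $t\ge N$.
\end{lemma}
\begin{proof}
Take the factorisation of Lemma~\ref{l:factor} and condition on $x_0$ and $e=(s,B,s)$. Every path $x_i\dots x_j$ with $1\le i\le j$ has type $e$, and the set $R$ of states reached by initial runs on $x_0\dots x_i$ is the same for all $i\geq 0$. Let $R^*=\{q\in R\mid(q,q)\in B\}$.

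Group $x_1,x_2,\dots$ into \emph{blocks} of $K$ pieces. For the $j$-th block, let
\begin{itemize}
\item $\ell_j$ be its length,
\item $d_j$ be the total length of its first and last pieces,
\item $c_j^q$, for $q\in R^*$, be the least cost of a run from $q$ to $q$ on it.
\end{itemize}
Each of these at most $n+2$ sequences is i.i.d. Its $j$-th term lies in $[0,\ell_j]$ and so has variance at most $K^2T^2$. Put $\ell=\EE\ell_1\le KT$, and note that $\EE d_1=2\ell/K$.

\ipara{The good event}
Consider the event that $|x_0|\le N/K$ and that each of these sequences $(\xi_j)$ satisfies
\begin{equation}\label{e:good}
\Bigl|\sum_{j\in I}\xi_j-|I|\cdot\EE\xi_1\Bigr|\le \frac tK
\qquad\text{for all $t\ge N$ and all intervals $I\subseteq\{1,\dots,t\}$.}
\end{equation}
A sum over an interval is a difference of two partial sums. So Fact~\ref{f:HR} with $b_j=(j+N)/(4K)$ shows that a given sequence violates~\eqref{e:good} with probability at most $16K^4T^2/N$. Averaging over $(x_0,e)$ and applying Markov's inequality to $|x_0|$, we see that the event fails with probability at most
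\[
\frac{16(n+2)K^4T^2+2KT}{N}\le\frac nK\le\epsilon.
\]
From now on, assume that it holds.

If $R=\emptyset$, then $\LA=V_t=\infty$ for all $t\ge N$. Otherwise there is an initial run on $x_0\dots x_n$. It is in the same state at the ends of two pieces, so $R^*\ne\emptyset$. Define
\[
\gamma=\min_{q\in R^*}\EE(c_1^q)/\ell\ \in[0,1].
\]
Fix $t\ge N$ and put $\Delta=t/K$, so that $|x_0|\le\Delta$ and $\ell\le\Delta$. Let $J<t$ be the number of blocks completed within the first $t$ edges. Since $\sum_{j\le J}\ell_j\le t\le|x_0|+\sum_{j\le J+1}\ell_j$, inequality~\eqref{e:good} gives
\begin{equation}\label{e:count}
t-3\Delta\le J\ell\le t+\Delta.
\end{equation}

\ipara{One infinite run is cheap}
Let $q$ attain the minimum in the definition of $\gamma$. Let $\pi$ be an initial run that reaches $q$ on $x_0$ and then takes a cheapest run from $q$ to $q$ on each block. This run does not depend on $t$. By~\eqref{e:good} and~\eqref{e:count},
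\[
C_t(\pi)\le|x_0|+\sum_{j\le J+1}c_j^q\le(J+1)\gamma\ell+2\Delta\le\gamma t+4\Delta.
\]

\ipara{No finite run is much cheaper}
Take any initial run on the first $t$ edges, and consider its states at the $J+1$ boundaries of the completed blocks. From the first boundary, go to the last boundary that has the same state; then skip one block and repeat. No state is used twice. Hence at least $J-n$ blocks are covered by at most $n$ disjoint non-empty \emph{stretches} of blocks, on each of which the run goes from some $q\in R^*$ back to $q$.

If the run is in state $r$ at a cut between two pieces of such a stretch, then $(q,r)\in B$ and $(r,q)\in B$. On any block $j$ of the stretch, we can therefore change the run on the first and last pieces only, and obtain a run from $q$ to $q$. This adds at most $d_j$ to the cost, so the original run pays at least $c_j^q-d_j$ on this block. We have $\sum_{j\le J}d_j\le 2J\ell/K+\Delta\le4\Delta$. Applying~\eqref{e:good} to each stretch, and then~\eqref{e:count}, we find that the run costs at least
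\[
(J-n)\gamma\ell-n\Delta-4\Delta\ \ge\ \gamma t-(2n+7)\Delta.
\]

Both bounds hold for every $t\ge N$. Thus $\LA$ and all $V_t$ with $t\ge N$ lie in the interval $[\gamma-(2n+7)/K,\ \gamma+4/K]$, whose length is at most $13n/K\le\epsilon$.
\end{proof}

\section{The approximation algorithm}

It remains to approximate the distribution of $V_N$ when $N$ is too large to simulate $N$ steps.

\para{Matrix chains}
A \emph{matrix chain} $\N$ is a Markov chain on $S$, started in $s_0$, whose letters are $Q\times Q$ matrices with entries that are rationals in $[0,1]$ or $\infty$. Edges with the same source, letter and target are always merged by adding their probabilities. If $\N$ emits $X_1,X_2,\dots$, we put
\[
V_r(\N)=\min_{q_0\in Q_0,\ q_1,\dots,q_r\in Q}\ \frac1r\sum_{j=1}^rX_j(q_{j-1},q_j).
\]
Let $\N_0$ be $\M$ with each letter $a$ replaced by the matrix of weights $C(q,a,q')$, where missing transitions have weight $\infty$. Then $V_r(\N_0)$ is distributed as $V_r$.

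The \emph{square} of $\N$ takes two steps of $\N$ at once. If these emit $X$ and $Y$, it emits the matrix with entries $\min_{q''}\frac12\bigl(X(q,q'')+Y(q'',q')\bigr)$. Thus $V_r$ of the square is distributed as $V_{2r}(\N)$.

\begin{lemma}\label{l:square}
Given $k\ge1$ and $\epsilon$, we can compute the distribution of a finitely-valued variable that is $\epsilon$-close to $V_{2^k}$, in time polynomial in $|\A|$, $|\M|$ and $(2k/\epsilon)^{n^2}$.
\end{lemma}
\begin{proof}
Let $\eta=\epsilon/(2k)$, $D=|S|^2(1/\eta+2)^{n^2}$ and $b=k+\lceil\log(D/\eta)\rceil$. For $i=1,\dots,k$, obtain $\N_i$ from $\N_{i-1}$ as follows.
\begin{enumerate}
\item Take the square.
\item Round all finite matrix entries down to multiples of $\eta$. At most $D$ edges remain.
\item Round all probabilities down to multiples of $2^{-b}$. In each state, give the lost probability to one of the outgoing edges.
\end{enumerate}
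Let $r\le2^k$. Step~2 changes $V_r$ by at most $\eta$ on every path. Step~3 moves probability at most $D2^{-b}\le\eta/r$ in each state, so the chains before and after it can be coupled to agree for $r$ steps with probability at least $1-\eta$. Each of these two steps thus replaces $V_r$ by an $\eta$-close variable.

By induction, $V_{2^{k-i}}(\N_i)$ is $2i\eta$-close to $V_{2^k}$. We output the distribution of $V_1(\N_k)$, which is read off the edges leaving $s_0$. Each of $\N_1,\dots,\N_k$ has at most $D$ edges and numbers of $O(b)$ bits, which gives the time bound.
\end{proof}

We now obtain the theorem of Michaliszyn and Otop~\cite[Section~7]{MO}.

\begin{theorem}\label{th:main}
Let $\A$ be a non-deterministic \LimAvg-automaton.
\begin{enumerate}
\item The function $\LA$ is measurable.
\item Given $\A$, a Markov chain $\M$, and rationals $\epsilon>0$ and $\lambda$, we can compute $\epsilon$-approximations of $\DD_{\M,\A}(\lambda)$ and $\EE_\M(\A)$ in time exponential in $|\A|$ and polynomial in $|\M|$ and $1/\epsilon$, namely $|\A|^{O(1)}\,(2^{n^2}|\M|W/\epsilon)^{O(n^2)}$.
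\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 is Lemma~\ref{l:borel}. For item~2, normalise the weights. Lemma~\ref{l:prefix} with precision $\epsilon/4$ applies to $N=2^k$ for an explicit $k=O(H|\M|+\log(1/\epsilon))$. Lemma~\ref{l:square}, also with precision $\epsilon/4$, then yields the distribution function $G$ of a variable that is $\epsilon/2$-close to $\LA$. By definition, $G(\lambda)$ is an $\epsilon$-approximation of $\DD_{\M,\A}(\lambda)$.

By K\"onig's lemma, $\EE_\M(\A)=\infty$ exactly when some finite path from $s_0$ has no initial run. A search of the type graph decides this. Otherwise $\EE_\M(\A)=1-\int_0^1\DD_{\M,\A}(x)\,dx$. Integrating the inequalities that define closeness shows that this is within $\epsilon$ of the rational $1-\int_0^1G(x)\,dx$.

The time bound follows from Lemma~\ref{l:square}, since $H\le|\M|^22^{n^2}$ and normalisation divides $\epsilon$ by $2W$.
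\end{proof}

\section{A polynomial of fixed degree}\label{s:degree}

The proof of Theorem~\ref{th:main} is complete. We now strengthen its time bound. The exponent $O(n^2)$ on $|\M|$ and $1/\epsilon$ comes from the grid in step~2. Instead of rounding the matrices, we keep a few of them and adjust their probabilities. We choose them using the dyadic decomposition known from the discrepancy theory of boxes~\cite{Beck,Phillips}, and bound the error by Lindeberg's method of replacing one variable at a time.

We also use a standard fact~\cite{Schrijver}. If a rational system of $g$ linear equations has a non-negative solution, then one with at most $g$ non-zero coordinates can be found in polynomial time.

\begin{lemma}\label{l:thin}
Let $\N$ be a matrix chain with at most $2^h$ edges, let $\Lambda=(h+1)^{n^2}$, and let $1/\eta$ be a positive integer. In time polynomial in $|\N|$, $\Lambda$ and $1/\eta$, we can compute a matrix chain $\N'$ that uses only edges of $\N$, at most $3H\Lambda^2/\eta^2$ of them, such that $V_r(\N')$ is $\eta$-close to $V_r(\N)$ for every $r$.
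\end{lemma}
\begin{proof}
Classify the edges by source, target and the positions of their finite entries. There are at most $H$ classes, and each will keep its total probability. Fix a class, and let $\mu$ be the conditional distribution on it. An \emph{orthant} is a subset of the class defined by strict lower bounds on some of the entries. We construct a distribution $\nu$ of small support that differs from $\mu$ by at most $\eta^2$ on every orthant.

\ipara{The construction}
For each of the $n^2$ positions, rank the edges of the class $0,1,\dots$ in non-increasing order of that entry. A \emph{box} consists of the edges whose $n^2$ ranks lie in prescribed dyadic intervals $[i2^j,(i+1)2^j)$ with $0\le j\le h$. Its \emph{shape} is the tuple of the lengths of these intervals. There are $\Lambda$ shapes, and the non-empty boxes of each shape partition the class. An orthant confines each rank to an initial segment, which splits into at most $h+1$ dyadic intervals. So it is a disjoint union of at most $\Lambda$ boxes.

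Put $\theta=\eta^2/\Lambda$. For each shape, start with its non-empty boxes as groups, and merge two groups as long as both have $\mu$-mass at most $\theta/2$. At most $2/\theta+1\le3/\theta$ groups remain, and each is a single box or has mass at most $\theta$. Require $\nu(Z)=\mu(Z)$ for every group $Z$ of every shape. This system has at most $3\Lambda^2/\eta^2$ equations and is solved by $\mu$, so we can find a non-negative solution $\nu$ supported on at most that many edges. It is a distribution, and it differs from $\mu$ by at most $\theta$ on every box, hence by at most $\eta^2$ on every orthant. Replacing $\mu$ by $\nu$ in each class gives $\N'$.

\ipara{The error}
Let $F_j$ be the distribution function of $V_r$ when the first $j$ steps follow $\N'$ and the other $r-j$ follow $\N$. To compare $F_{j-1}$ with $F_j$, condition on the class of the $j$-th edge and on all the other edges. These data have the same distribution in both experiments. In terms of the $j$-th matrix $X$, the value is now
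\[
\frac1r\min_{q,q'}\bigl(a(q,q')+X(q,q')\bigr)
\]
for fixed $a(q,q')\in[0,\infty]$. On the given class, this is either always infinite or confined to an interval of length $1/r$. The edges on which it exceeds a given $x$ form an orthant. So the two conditional distribution functions differ by at most $\eta^2$, and only on that interval. Averaging gives $\int|F_j-F_{j-1}|\le\eta^2/r$, and therefore $\int|F_r-F_0|\le\eta^2$.

If $F_r(x)>F_0(x+\eta)+\eta$ for some $x$, then $F_r-F_0>\eta$ throughout $[x,x+\eta]$, which contradicts this bound. The same holds with $F_0$ and $F_r$ exchanged.
\end{proof}

\begin{theorem}\label{th:degree}
The approximations in Theorem~\ref{th:main} can be computed in time
\[
(2n)^{O(n^2)}\cdot\bigl(|\A|\,|\M|\,W/\epsilon\bigr)^{O(1)},
\]
where the implied constants are absolute.
\end{theorem}
\begin{proof}
In the proof of Lemma~\ref{l:square}, redefine $D=2^m$ as the least power of two that is at least $|\M|$ and at least $\bigl(3H(4n)^{4n^2}/\eta^2\bigr)^2$, and define $b$ from this $D$. Replace step~2 by Lemma~\ref{l:thin} with $h=2m$.

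A chain with at most $D$ edges has a square with at most $2^h$ edges, so the lemma applies. From $2^x\ge1+x/2$ for $x\geq0$ we get $2m+1\le16n^2\,2^{m/(4n^2)}$, and hence $\Lambda^2\le(4n)^{4n^2}\sqrt D$. The new step~2 therefore leaves at most $3H\Lambda^2/\eta^2\le D$ edges, and the error analysis is unchanged.

The finite entries in $\N_i$ are averages of $2^i$ weights, so their bit length is polynomial in $k$ and $|\A|$. The probabilities have $O(b)$ bits after each round. The running time is thus polynomial in $|\A|$, $|\M|$, $k$ and $D$. With $k$ and the normalisation from the proof of Theorem~\ref{th:main}, this is the stated bound.
\end{proof}

\end{document}
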